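# SPLITTING CELLS ON WHICH THE RECOURSE IS LINEAR: DIMENSION-FREE REFINEMENT SCHEMES FOR STOCHASTIC PROGRAMS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

Schemes that refine Jensen's bound usually leave intact the cells on which the recourse function is linear at the current solution. We show that, for simple recourse, no row-by-row rule with this restriction converges at a geometric rate independent of the number of rows and of the initial partition. Without the restriction such a rate is attained. If the first-stage set is bounded and the right-hand sides are integrable, at most five bisections per row and step give a lower bound and an averaged solution whose gap decreases like $(5/6)^N$, for every dimension and distribution. The same rule applies to bounded convex programs whose nonlinear terms are univariate with bounded slopes. For complete recourse with bounded right-hand sides, a related scheme reaches relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps; its number of cells is polylogarithmic in $1/\varepsilon$ but exponential in the number of recourse rows.

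*Key words:* Stochastic Programs with Recourse, Jensen's Inequality, Partition Refinement, Separable Convex Programming

## 1. Introduction

We study how the partition behind Jensen's lower bound should be refined when the aim is to solve few linear programs. The model problem is the *stochastic program with simple recourse*

$$\text{find } x\in K \text{ such that } F(x)=cx+\sum_{i=1}^m\Psi_i(T_ix) \text{ is minimized,} \tag{1.1}$$

where $K=\{x\mid Ax=b,\ x\ge0\}$ is nonempty and bounded, $T_i$ is the $i$th row of a matrix $T$, and

$$\Psi_i(t)=E\{\psi_i(h_i-t)\},\qquad \psi_i(z)=\max[q_i^+z,\,-q_i^-z],\qquad q_i=q_i^++q_i^-\ge0. \tag{1.2}$$

The random variables $h_i$ need only be integrable. Let $z^*$ be the optimal value. Fix nondegenerate intervals $[\alpha_i,\beta_i]\supset T_iK$. Errors will be measured relative to

$$V=\sum_{i=1}^m q_i(\beta_i-\alpha_i). \tag{1.3}$$

At step $\nu=0,1,\dots$, each row has finitely many *breakpoints*, among them $\alpha_i$ and $\beta_i$. They divide the line into *cells*, closed on the left. Replacing $h_i$ by its conditional expectation given its cell turns $\Psi_i$ into a polyhedral function $\Psi_i^\nu\le\Psi_i$. One solves the linear program

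$$\text{find } x\in K \text{ such that } cx+\sum_{i=1}^m\Psi_i^\nu(T_ix) \text{ is minimized.} \tag{1.4}$$

This gives a bound $z_\nu\le z^*$, a solution $x^\nu$ and a *tender* $\chi^\nu=Tx^\nu$. Then breakpoints are added. The approach goes back to Huang, Ziemba and Ben-Tal [13] and Kall and Stoyan [14]; see [17] for a survey.

Birge and Wets [5, Implementation 4.7] add the breakpoint $\chi_i^\nu$, which makes the bound exact at the current tender. Their rule for general recourse likewise avoids cells on which the recourse function is linear at that tender, since splitting those does not change the bound there [5, Implementation 4.10 and Section 9]. The same principle guides later refinement rules [11] and the adaptive partition methods [20, 10].

We ask what this principle costs over a whole run. The answer has three parts.

(i) If one also bisects a few cells *near* the tender, then $O(\log(1/\varepsilon))$ linear programs solve (1.1) to within $\varepsilon V$, with an absolute constant. For instance, 65 programs suffice for $\varepsilon=10^{-6}$, whatever the size of the problem.

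(ii) On a suitable program, started from once-bisected intervals, every rule that splits only the cells touching the tender needs more than $m$ programs for an $\varepsilon$ of order $1/m$. The rule in (i) needs $O(\log m)$. Splitting exactly at the tender can need order $m\log(1/(m\varepsilon))$ programs.

(iii) A dimension-free rate is also available for sums of general recourse functions with complete recourse and bounded right-hand sides, again by subdividing the regions of linearity.

To our knowledge, the published step bounds for partition refinement with general distributions are of the type $(1/\varepsilon)^{n}$ in dimension $n$ [10], like the standard bound for Kelley's method [15, 16]. Problem (1.1) is also a separable convex program, and for these more is known.

- Bertsekas and Yu [2] prove convergence of term-by-term linearization.
- Hochbaum and Shanthikumar [12] locate an optimal solution with logarithmically many linear programs. Their number of pieces per variable grows with the dimension and with the largest subdeterminant of the constraint matrix.
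- Chubanov [7] obtains a polynomial method without restrictions on subdeterminants.
- Dong, Jiang, Lee, Padmanabhan and Ye [9], who also treat multivariate terms, use $O(m\log(m/\varepsilon))$ subgradient evaluations. These are selected one after another by means of centroids and barriers.

Our rule uses $O(\log(1/\varepsilon))$ evaluations per term, in $O(\log(1/\varepsilon))$ batches, with one linear program between batches.

Section 2 analyzes the rule for a single convex function. Section 3 applies it to (1.1) and to programs with nonlinear constraints. Section 4 contains the lower bounds, and Section 5 treats general recourse matrices.

## 2. Refining one convex function

In this section the tenders form an *arbitrary* sequence. This is why the coupling between the rows will play no role later.

Let $f$ be convex on $[\alpha,\beta]$. For each $s\in[\alpha,\beta]$ suppose given an affine function $\ell_s\le f$ with $\ell_s(s)=f(s)$, called the *tangent* at $s$. Its slope $g(s)$ is nondecreasing in $s$. Put

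$$V_f=(\beta-\alpha)\,(g(\beta)-g(\alpha)).$$

We start from the single cell $[\alpha,\beta]$; in this section cells are taken closed. At step $\nu$, let $f^\nu$ be the maximum of the tangents at the endpoints of the current cells. Write $|I|$ for the length of an interval $I$.

**2.1. Rule.** *Given the tender $t^\nu\in[\alpha,\beta]$, bisect once every current cell $I$ with $\operatorname{dist}(t^\nu,I)<|I|/2$.*

**2.2. Theorem.** *Apply Rule 2.1 to any sequence $t^0,\dots,t^{N-1}$ in $[\alpha,\beta]$. Set*

$$w_\nu=\frac{(6/5)^\nu}{5\,[(6/5)^N-1]},\qquad \varepsilon_N=\frac1{8\,[(6/5)^N-1]},\qquad \bar t=\sum_{\nu=0}^{N-1}w_\nu t^\nu .$$

*The weights $w_\nu$ sum to one, and*

$$f(\bar t)\le\sum_{\nu=0}^{N-1}w_\nu f^\nu(t^\nu)+\varepsilon_NV_f. \tag{2.3}$$

**Proof.** Let $\ell$ be the tangent at $\bar t$. Choose nested cells $I_\nu=[a_\nu,b_\nu]$ containing $\bar t$, with $I_\nu$ in the partition of step $\nu$. The numbers

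$$s_\nu=g(\bar t)-g(a_\nu),\qquad r_\nu=g(b_\nu)-g(\bar t)$$

are nonnegative and nonincreasing in $\nu$. Define

$$p_\nu=|I_\nu|\,\frac{r_\nu s_\nu}{r_\nu+s_\nu},$$

with $p_\nu=0$ if $r_\nu=s_\nu=0$. Then $p_0\le V_f/4$ and $p_{\nu+1}\le p_\nu$. If $I_\nu$ is bisected at step $\nu$, then $p_{\nu+1}\le p_\nu/2$.

The tangents at $a_\nu$ and $b_\nu$ are at least $\ell$ at their points of contact. Hence for all $t\in[\alpha,\beta]$,

$$\ell(t)-f^\nu(t)\le\min[s_\nu(t-a_\nu),\ r_\nu(b_\nu-t)]. \tag{2.4}$$

The right side never exceeds $p_\nu$. If $\operatorname{dist}(t,I_\nu)\ge|I_\nu|/2$, it is at most

$$-\tfrac12|I_\nu|\min[r_\nu,s_\nu]\le-\tfrac12p_\nu .$$

Thus $\ell(t^\nu)-f^\nu(t^\nu)$ is at most $p_\nu$ when $I_\nu$ is bisected, and at most $-p_\nu/2$ when it is not. In both cases

$$\ell(t^\nu)-f^\nu(t^\nu)\le\tfrac52\left(p_\nu-\tfrac65p_{\nu+1}\right). \tag{2.5}$$

Multiply by $(6/5)^\nu$ and sum over $\nu$. The right side telescopes to at most $\frac52p_0\le\frac58V_f$. Now divide by $\sum_{\nu<N}(6/5)^\nu=5[(6/5)^N-1]$. Since $\sum w_\nu\ell(t^\nu)=\ell(\bar t)=f(\bar t)$, we obtain (2.3). □

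The role of the neighboring cells is visible in (2.5). A tender either causes the cell around $\bar t$ to be halved, or lies far enough from it to offset errors made at other steps. Without the neighbors, a tender just outside the cell would do neither.

Products of lengths and slope differences are familiar from the sandwich algorithm [19], and averaging a telescoped sum is standard in online learning [6]. Refinement of neighboring cells is common for finite element meshes, where its cost is bounded on average over the steps [3]. Here it is bounded at every step. As in a redundant counter [8], the reason is that cells of different lengths are triggered at different thresholds.

**2.6. Proposition.** *Rule 2.1 bisects at most five cells at each step.*

**Proof.** Take $[\alpha,\beta]=[0,1]$, so that all cells are dyadic intervals. For a dyadic $I\subset[0,1]$, let $I^*$ be the open interval with the same center and twice the length. A cell $I$ is bisected exactly when the tender lies in $I^*$. If $\hat I$ is the parent of $I$, then $\hat I^*$ extends beyond $I^*$ by $|I|/2$ on one side and by $3|I|/2$ on the other.

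We first prove the following by induction on $\nu$, for dyadic $I,J\subset[0,1]$:

$$\text{if } I \text{ is bisected at step } \nu \text{ and } I^*\subset J^*, \text{ then } J \text{ is bisected at some step }\le\nu. \tag{2.7}$$

This is clear if $J\supset I$. Otherwise $I$ and $J$ have disjoint interiors, both have parents, and $I^*\subset J^*$ forces $3|I|/2\le|J|/2$. Therefore $\hat I^*\subset\hat J^*$. The interval $\hat I$ was bisected before step $\nu$, and by induction so was $\hat J$. At step $\nu$, then, $J$ has either been bisected already or is a cell with $t^\nu\in I^*\subset J^*$. This proves (2.7).

Now fix a step with tender $t$, and a cell $I\ni t$. We may assume $I\ne[0,1]$. We count the other cells $J$ with $t\in J^*$.

Suppose $|J|\le|I|$. The distance between $I$ and $J$ is a multiple of $|J|$ and is less than $|J|/2$, so the two cells are adjacent. Their common endpoint is at distance less than $|I|/2$ from $t$. There is at most one such $J$.

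Suppose $|J|\ge2|I|$. Since $\hat I$ has been bisected and $J$ has not, (2.7) gives $\hat I^*\not\subset J^*$. Both intervals contain $t$, so $\hat I^*$ contains an endpoint $e$ of $J^*$. The number $e$ is an odd multiple of $|J|/2$, and so determines $|J|$. It then determines $J$, because $J^*$ lies on the same side of $e$ as $t$. Finally, $e$ is a multiple of $|I|$, and $\hat I^*$ contains only three such multiples. There are at most three such $J$.

Together with $I$, this makes five cells. □

## 3. Simple recourse and separable constraints

For the function $\Psi_i$ in (1.2), take as tangent at $s$

$$\ell_s(t)=q_i^+E\{(h_i-t)\mathbf 1_{h_i\ge s}\}+q_i^-E\{(t-h_i)\mathbf 1_{h_i<s}\}.$$

Its slope is $-q_i^++q_iP[h_i<s]$, so $V_{\Psi_i}\le q_i(\beta_i-\alpha_i)$.

To evaluate $\Psi_i^\nu(t)$ one selects, on each cell, the larger linear piece of $\psi_i$ at the conditional mean. These means are ordered, so the selection switches at a breakpoint. Consequently

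$$\Psi_i^\nu(t)=\max\{\ell_s(t)\mid s \text{ a breakpoint of row } i\},\qquad t\in[\alpha_i,\beta_i]. \tag{3.1}$$

Jensen's approximation is therefore the function $f^\nu$ of Section 2.

**3.2. Application.** *Consider (1.1). Start with the breakpoints $\alpha_i,\beta_i$. After each solution of (1.4), apply Rule 2.1 to the bounded cells of row $i$ with tender $\chi_i^\nu$, for every $i$. Then for any choice of optimal solutions $x^\nu$, the point $\bar x=\sum_{\nu<N}w_\nu x^\nu$ lies in $K$, and*

$$z_{N-1}\le z^*\le F(\bar x)\le z_{N-1}+\varepsilon_NV. \tag{3.3}$$

*In particular, the gap is at most $\varepsilon V$ after*

$$N=\left\lceil\frac{\log(1+1/(8\varepsilon))}{\log(6/5)}\right\rceil \tag{3.4}$$

*linear programs, and each row has received at most $5N+2$ breakpoints.*

To see this, add the inequalities (2.3) for the $m$ rows to the identity $c\bar x=\sum w_\nu cx^\nu$. This gives $F(\bar x)\le\sum w_\nu z_\nu+\varepsilon_NV$. The $z_\nu$ are nondecreasing, so (3.3) follows. The count of breakpoints comes from Proposition 2.6.

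**3.5. Implementation.** The scheme needs only the probabilities and conditional means of intervals. The rows are refined independently, and the rule does not use $N$ or $\varepsilon$. The guarantee concerns $\bar x$, not the individual $x^\nu$. If each program (1.4) is solved only to within $\delta$ in objective value, the same proof adds $\delta$ to the right side of (3.3).

Random $q$ and $T$ with finitely many joint values are also covered. Introduce a copy of each row for each value, use the conditional distribution of $h_i$, and absorb the probability into the costs. The count (3.4) is unchanged.

The order of the number of breakpoints is best possible, already for $m=1$. Up to a constant, every convex function on $[0,1]$ with slopes in $[-1,1]$ has the form $E|h-t|$ with $h$ in $[0,1]$. The probabilities and means of the cells are determined by its values and one-sided slopes at the breakpoints. A deterministic method with such local information needs order $\log(1/\varepsilon)$ evaluations, in the worst case, to find an $\varepsilon$-minimizer [18].

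Inequality (2.3) holds for each function separately, so the functions may also appear in constraints.

**3.6. Application.** *Let $C$ be a compact convex set and let $a_1,\dots,a_m$ be affine functions. Let $f_i$ be convex with bounded slopes on $[\alpha_i,\beta_i]\supset T_iC$. Consider the problem*

$$\text{find } x\in C \text{ such that } f_i(T_ix)\le a_i(x),\ i=1,\dots,m, \text{ and } cx \text{ is minimized.} \tag{3.7}$$

*At step $\nu$, solve the relaxation with $f_i^\nu$ in place of $f_i$, and apply Rule 2.1 to each $f_i$. If some relaxation is infeasible, so is (3.7). Otherwise $\bar x=\sum_{\nu<N}w_\nu x^\nu$ lies in $C$, its cost does not exceed the infimum in (3.7), and*

$$f_i(T_i\bar x)\le a_i(\bar x)+\varepsilon_NV_{f_i}\qquad\text{for every } i. \tag{3.8}$$

Indeed, each $cx^\nu$ is a lower bound for (3.7), and (3.8) follows on inserting $f_i^\nu(T_ix^\nu)\le a_i(x^\nu)$ into (2.3). No constraint qualification is used. If $C$ is a polytope, the relaxations are linear programs. With bounded auxiliary variables, (3.7) includes any number of separable convex constraints, such as limits on sums of expected shortages.

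## 4. Splitting only at the tender

Call a refinement rule for (1.1) *local* if, in each row, it splits only cells whose closure contains $\chi_i^\nu$. On every other cell the function $\psi_i(\,\cdot-\chi_i^\nu)$ is linear. A local rule may divide the permitted cells anywhere and into any number of pieces.

**4.1. Proposition.** *For every $m$ there is a program (1.1) with $V=12m$ such that, starting from the breakpoints $\alpha_i$, $(\alpha_i+\beta_i)/2$, $\beta_i$, every local rule and every choice of optimal solutions gives*

$$z^*-z_\nu\ge\tfrac12\qquad\text{for }\nu=0,\dots,m-1.$$

**Proof.** Put $\delta=1/(6m)$. Let $K$ be the unit simplex in $\mathbb R^m$, let $c_i=i\delta$, and choose $T$ so that $T_ix=\delta-x_i$ on $K$. Let $h_i$ be uniform on $\{-2,-\delta,1\}$, with $q_i^+=1$, $q_i^-=2$ and $[\alpha_i,\beta_i]=[-2,2]$.

Subtract the same constant from $\Psi_i$ and its approximations, so that $\Psi_i(t)=\max[0,t+\delta]$ on $[-1,1]$. Then $z^*\ge0$.

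Call row $i$ *intact* if its cell $[-2,0)$ has not been split. This cell has conditional mean $-1-\delta/2$. For an intact row we thus have $\Psi_i^\nu(t)=t+\delta$ on $[-1,1]$, that is,

$$\Psi_i^\nu(T_ix)=2\delta-x_i\qquad\text{on } K.$$

The costs $c_i$ are strictly increasing. Hence every optimal solution of (1.4) has $x_i=0$ for all intact rows, except possibly the first. Those rows have tender $\delta\notin[-2,0]$ and remain intact.

At most one row ceases to be intact per step, so some row $j$ is intact whenever $\nu\le m-1$. Evaluating (1.4) at the $j$th unit vector gives

$$z_\nu\le j\delta+2m\delta-1\le-\tfrac12. \qquad\square$$

So no local rule admits a bound $z^*-z_\nu\le C\theta^\nu V$ with $C$ and $\theta<1$ independent of the program and the initial partition. For the rule of [5, Implementation 4.7] the delay can recur at every scale.

**4.2. Theorem.** *For all $m\ge3$ and $N\ge1$ there is a program (1.1), with $V\le272m$ and piecewise constant densities on the intervals $[\alpha_i,\beta_i]$, with the following property. Start from the breakpoints $\alpha_i,\beta_i$ and add the breakpoint $\chi_i^\nu$ to each row at each step. Then for all $\nu<N$, the program (1.4) has a unique solution and*

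$$z^*-z_\nu\ge\tfrac12\,64^{-\nu/(m-1)}. \tag{4.3}$$

**Proof.** We prescribe the tenders and then construct a first-stage problem that produces them.

*The rows.* Additive constants are immaterial. A smooth convex piecewise quadratic function $\Psi_i$ on $[\alpha_i,\beta_i]$ arises from $q_i^+=-\Psi_i'(\alpha_i)$, $q_i^-=\Psi_i'(\beta_i)$ and the density $\Psi_i''/q_i$. With $n=m-2$, take

$$\Psi_i(t)=\begin{cases}t^2/2,&-16\le t\le0,\\ nt^2/2,&0\le t\le1/n,\end{cases}\qquad i=1,\dots,n.$$

Take $\Psi_{n+1}(t)=t^2/2$ on $[-8,10]$ and $\Psi_{n+2}(t)=t^2/2$ on $[-1,2]$. Then $V=272n+350\le272m$. Write $\Psi^\nu(\chi)=\sum_i\Psi_i^\nu(\chi_i)$.

*The tenders.* Group the steps into phases $k=0,1,\dots$ of $n+1$ steps each. In phase $k$, put $\sigma=8^{-k}$ and $p=(-1/8)^k$. At the $j$th step of the phase, for $j\le n$, let

$$\chi_j^\nu=-(3-1/n)\sigma,\qquad \chi_i^\nu=\sigma/n\quad(i\le n,\ i\ne j),\qquad \chi_{n+1}^\nu=p.$$

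At the last step of the phase, let

$$\chi_i^\nu=\sigma/(8n)\quad(i\le n),\qquad \chi_{n+1}^\nu=-5p/4.$$

At every step, let $\chi_{n+2}^\nu=\tau_\nu=\frac12(-\frac12)^\nu$. Define

$$g^\nu=(\sigma,\dots,\sigma,\ p,\ -\tau_\nu).$$

We claim that if $\chi^0,\dots,\chi^{\nu-1}$ were the earlier tenders, then $g^\nu$ is a subgradient of $\Psi^\nu$ at $\chi^\nu$. We check each row using (3.1).

(a) Let $i\le n$. Throughout phase $k$, the smallest positive breakpoint is $\sigma/n$, with tangent $\sigma t-\sigma^2/(2n)$. The tangent at a breakpoint $-a<0$ is $-at-a^2/2$. When row $i$ receives its negative tender, all such $a$ are at least $16\sigma$. At that tender, which lies in $[-3\sigma,0]$, their tangents are at most $-80\sigma^2$, while the first tangent is at least $-7\sigma^2/2$. At the other steps the tender lies in $[0,\sigma/n]$ and all $a$ are at least $2\sigma$. The corresponding bounds are then $-2\sigma^2$ and $-\sigma^2/2$. So the tangent of slope $\sigma$ is active at every step of the phase.

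(b) For $t^2/2$, the active tangents at $t$ are those of the nearest breakpoints. At the start of phase $k$, the cell of row $n+1$ containing $0$ has endpoints $-8p$ and $10p$. Its midpoint is $p$, where every slope between the endpoints is a subgradient. From then on $p$ is a breakpoint, and it is the nearest one to both $p$ and $-5p/4$. The phase ends with $0$ in the cell with endpoints $p$ and $-5p/4$, as the next phase requires.

(c) In row $n+2$, the cell containing $0$ at step $\nu$ has endpoints $-2\tau_\nu$ and $4\tau_\nu$, by induction. Its midpoint is $\tau_\nu$, and $-\tau_\nu$ lies between the endpoints. The claim is proved.

*The costs.* For $l\ge0$, let

$$\lambda_l(\chi)=8^{-l}(\chi_1+\dots+\chi_n)+(-1/8)^l\chi_{n+1}+\tfrac12\,64^{-l}.$$

Let $\nu$ be in phase $k$. Then $\chi_1^\nu+\dots+\chi_n^\nu$ is $-2\sigma$ or $\sigma/8$, and $64^k\lambda_k(\chi^\nu)$ is $-1/2$ or $-5/8$ respectively. For $l\ne k$, put $s=8^{k-l}$. Since $s\le1/8$ or $s\ge8$,

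$$64^k\lambda_l(\chi^\nu)\ge\tfrac12s^2-3s\ge-\tfrac38 .$$

Thus $l=k$ minimizes $\lambda_l(\chi^\nu)$. Define

$$c_\nu=-\min_l\lambda_l(\chi^\nu)+\tfrac12\tau_\nu^2>0\quad(\nu<N),$$

and reset $\chi^N=0$, $c_N=0$. For $\nu<N$ in phase $k$ and every $\mu\le N$ with $\mu\ne\nu$,

$$c_\mu+g^\nu\chi^\mu>-\tfrac12\,64^{-k}-\tfrac12\tau_\nu^2=c_\nu+g^\nu\chi^\nu. \tag{4.4}$$

For $\mu=N$ this is immediate. For $\mu<N$ the difference of the two sides is

$$\lambda_k(\chi^\mu)-\min_l\lambda_l(\chi^\mu)+\tfrac12(\tau_\mu-\tau_\nu)^2>0.$$

*The program.* Let $K$ be the unit simplex in $\mathbb R^{N+1}$, with costs $c_0,\dots,c_N$, and let $T$ have columns $\chi^0,\dots,\chi^N$. Then $z^*=0$. By induction on $\nu$, the subgradient inequality and (4.4) show that the vertex with index $\nu$ is the unique solution of (1.4). Finally, $\Psi^\nu(0)\le0$, so

$$z_\nu=c_\nu+\Psi^\nu(\chi^\nu)\le c_\nu+g^\nu\chi^\nu+\Psi^\nu(0)\le-\tfrac12\,64^{-k}.$$

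Since $k\le\nu/(m-1)$, this gives (4.3). □

In the worst case, splitting at the tender thus needs at least $(m-1)\log_{64}(1/(544m\varepsilon))$ steps to bring the lower bound within $\varepsilon V$ of $z^*$. As $\varepsilon\to0$, this exceeds (3.4) by a factor of order $m$.

## 5. General recourse matrices

Let $W$ have $d$ rows and columns $W^j$, and suppose that

$$\psi(z)=\min\{qy\mid Wy=z,\ y\ge0\}$$

is finite for all $z\in\mathbb R^d$. Then $\psi$ is sublinear and $\psi(W^j)\le q_j$. For an integrable random vector $h$, put

$$\Psi(\chi)=E\{\psi(h-\chi)\},\qquad \kappa=\max_j\,[q_j+\psi(-W^j)]\ge0.$$

Fix a tender $u$ and a resolution $\eta>0$. For each outcome, take the first optimal basis for $h-u$ in a fixed list of the dual feasible bases, and let $y$ be its basic solution. Put two outcomes in the same cell if they have the same basis and, for each basic variable, both values lie in the same one of the intervals

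$$[0,\eta],\quad(\eta,2\eta],\quad(2\eta,4\eta],\quad\dots \tag{5.1}$$

Grouping by the basis alone would already make Jensen's bound exact at $u$. The classes (5.1) subdivide these regions of linearity. Let $\Psi^u\le\Psi$ be Jensen's approximation for the resulting partition.

The next proof disaggregates a solution of the aggregated program, in the spirit of [4]. Its use with a damped step follows the pattern of iterative refinement [1].

**5.2. Proposition.** *For every $\chi\in\mathbb R^d$,*

$$\Psi\!\left(\frac{u+\chi}2\right)\le\tfrac12\Psi(u)+\tfrac12\Psi^u(\chi)+\tfrac12\kappa d\eta. \tag{5.3}$$

**Proof.** Let $\bar h$ and $\bar y$ be the conditional expectations of $h$ and $y$ given the cell. Then $W\bar y=\bar h-u$. On each cell, let $y'$ be an optimal recourse for $\bar h-\chi$, and set

$$\tilde y=y-\tfrac12\bar y+\tfrac12y'.$$

Then

$$W\tilde y=h-\frac{u+\chi}2,\qquad E\{q\tilde y\}=\tfrac12\Psi(u)+\tfrac12\Psi^u(\chi).$$

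By (5.1), $y_j\ge\bar y_j/2$ unless $y_j$ is basic and in the class $[0,\eta]$. So $\tilde y$ has at most $d$ negative components, each at least $-\eta/2$. By sublinearity,

$$\psi(W\tilde y)\le q\tilde y+\sum_{j:\,\tilde y_j<0}|\tilde y_j|\,[q_j+\psi(-W^j)]\le q\tilde y+\tfrac12\kappa d\eta.$$

Taking expectations gives (5.3). □

Now consider (1.1) with each $\Psi_i$ of this more general form. Block $i$ has its own recourse matrix with $d_i$ rows, and $T_i$ is a matrix with $d_i$ rows. As in Implementation 3.5, this includes programs in which $(q,T)$ takes finitely many values, with one block per value.

Assume that the $h_i$ are bounded. Let $Y_i>0$ bound all components of the optimal basic solutions of block $i$, over $x\in K$ and all outcomes. Let $b_i$ be the number of its dual feasible bases. The scale of the problem is now

$$V'=\sum_{i=1}^m\kappa_id_iY_i.$$

**5.4. Convergence.** *Let $0<\varepsilon<1$, and let $u^0\in K$ solve the program in which every $h_i$ is replaced by its mean. At step $\nu$, partition block $i$ as above, with tender $T_iu^\nu$ and resolution $\varepsilon Y_i$. Solve the resulting program (1.4) for $x^\nu$ and $z_\nu$, and put $u^{\nu+1}=(u^\nu+x^\nu)/2$. Then for all $N\ge1$,*

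$$\max_{\nu<N}z_\nu\le z^*\le F(u^N)\le\max_{\nu<N}z_\nu+(2^{-N}+\varepsilon)V'. \tag{5.5}$$

*At every step, block $i$ has at most $b_i\,(2+\log_2(1/\varepsilon))^{d_i}$ cells.*

**Proof.** Let $\zeta=\max_{\nu<N}z_\nu$. Summing (5.3) over the blocks and adding the first-stage cost gives, for $\nu<N$,

$$F(u^{\nu+1})\le\tfrac12F(u^\nu)+\tfrac12\zeta+\tfrac12\varepsilon V'.$$

Hence $F(u^N)-\zeta\le2^{-N}(F(u^0)-\zeta)+\varepsilon V'$.

It remains to show that $F(u^0)-\zeta\le V'$. By Jensen's inequality, $\zeta$ is at least the optimal value of the mean value program. In block $i$, put $v=h_i-T_iu^0$ and let $y$ be its optimal basic solution. Sublinearity gives $\psi(Ev)\ge-\psi(-Ev)\ge-E\psi(-v)$, so

$$E\psi(v)-\psi(Ev)\le E\{\psi(v)+\psi(-v)\}\le E\sum_jy_j\,[q_j+\psi(-W^j)]\le\kappa_id_iY_i.$$

Summing over $i$ gives the required bound. The cell count follows because at most $2+\log_2(1/\varepsilon)$ of the intervals (5.1) meet $[0,Y_i]$. □

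**5.6. Implementation.** For a finite set of outcomes, the partition is found by solving the recourse problems at $u^\nu$ and sorting the solutions by their bases and by the classes (5.1). For a continuous distribution one needs the probabilities and means of the cells.

The number of steps is independent of all dimensions, but the bound on the number of cells is exponential in $d_i$. The scheme is therefore meant for programs with many small blocks. Its partitions are rebuilt at each step. For simple recourse it would use up to order $\log^2(1/\varepsilon)$ breakpoints per row in all, against order $\log(1/\varepsilon)$ for Rule 2.1.

## 6. Concluding remarks

These are worst-case results, and we report no computational tests. They do not say that splitting at the tender is slow on typical programs. The two rules can be combined: (2.3) remains true when $f^\nu$ is enlarged, so the tenders can be added as further breakpoints while Rule 2.1 operates on its own dyadic cells.

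We have not optimized the constants $5$ and $5/6$. We do not know whether comparable schemes exist when $T$ has a continuous distribution, or for general multistage programs.
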